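# When Does the Gradient Suffice? A Sharp Threshold for Online Learning with Approximately Convex Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Mukhopadhyay and Sinha (2025) showed how to learn $\alpha$-approximately convex costs under an adversarial long-term budget $B_T$, provided the learner is handed a *generalized subgradient* of every function. We ask what remains possible when the learner receives only the functions themselves, and answer this for polynomials of every fixed degree $k$. A one-dimensional extremal problem defines a factor $\rho_k(\alpha)$. When it is finite, ordinary gradients give $O(\sqrt T)$ $\rho_k(\alpha)$-regret and $O((B_T+\sqrt T)\log T)$ consumption in any dimension. No polynomial-time policy attains a smaller factor unless $\mathsf{NP}=\mathsf{RP}$. For quadratics with $\alpha<2$, the factor is $(\alpha/(2-\alpha))^2$. In general, it is finite exactly when $\alpha$ is below a threshold $\alpha_k$, where $\alpha_2=2$, $\alpha_3=32/27$, and $\alpha_k=1+(1+O(1/k))/k^2$.

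## 1 Introduction

A non-negative function is $\alpha$-approximately convex if it lies between a convex function and $\alpha$ times that function. Sarkar et al. (2025) studied a repeated game over this class. In round $t$, a learner picks $x_t$, pays a cost $f_t(x_t)$, and spends $g_t(x_t)$ out of a total budget $B_T$. Their policy has $O(\sqrt T)$ $\alpha$-regret and overspends by a logarithmic factor.

The policy runs on generalized subgradients. These always exist, but the general construction goes through the convex envelope, a global object. In each of their applications, the required vector comes from a separate argument. They also observe, using a quadratic, that the ordinary gradient need not be such a vector. This suggests a question:

> *Is approximate convexity useful by itself, when the learner is given a formula for each function and nothing else?*

We settle this question for polynomials, in three steps.

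1. **The gradient as a generalized subgradient.** For polynomials of degree at most $k$, a fixed multiple of the gradient is a generalized subgradient once $\alpha$ is replaced by a factor $\rho_k(\alpha)$ (Theorem 2). Theorem 3 computes this factor for quadratics and determines it asymptotically for large $k$. It becomes infinite at a threshold $\alpha_k$.

2. **Learning with budgets below the threshold.** For $\alpha<\alpha_k$, the guarantees of Sarkar et al. hold with factor $\rho_k(\alpha)$, using two ordinary gradients per round (Theorem 4).

3. **Matching hardness.** For every $k$ and $\alpha$, improving on $\rho_k(\alpha)$ is NP-hard under randomized reductions, even for one polynomial known in advance (Theorem 5). For $\alpha\ge\alpha_k$, the planted clique hypothesis also rules out logarithmic overspending (Theorem 6).

For example, the best efficient factor for $3/2$-approximately convex quadratics is exactly $9$, while $2$-approximately convex quadratics admit no constant factor.

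Section 2 discusses earlier work, and Section 3 sets up the problem. Sections 4, 5 and 6 contain the three steps above. The longer proofs are in the appendices.

## 2 Related Work

**Online Learning with Long-term Constraints:** Mannor et al. (2009) showed that regret and constraint violation cannot both be sublinear against a benchmark that is feasible only over the whole horizon. Immorlica et al. (2022) obtained logarithmic competitive ratios for adversarial bandits with knapsacks. Sarkar et al. (2025) treated approximately convex functions by combining the Lyapunov method of Sinha and Vaze (2024) with the linearization of Pedramfar and Aggarwal (2024). We use their policy and its analysis, and remove the need for their oracle.

**Optimizing Approximately Convex Functions:** Without generalized subgradients, the problem has mainly been studied for black-box functions. Belloni et al. (2015) and Risteski and Li (2016) considered additive errors. For relative errors, Singer and Vondrák (2015) proved query lower bounds, and Mangoubi and Vishnoi (2018) gave an algorithm tolerating error $\tilde O(1/n)$ in dimension $n$. Query lower bounds do not settle our question, since a polynomial of fixed degree can be interpolated from polynomially many values. We find that the tolerable error depends on the degree alone.

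**Rescaled and Non-oblivious Gradients:** For monotone DR-submodular maximization, stationary points achieve a factor $1/2$ (Hassani et al., 2017), and a non-oblivious gradient improves this to $1-1/e$ (Zhang et al., 2022). Theorem 5 shows that our class allows no such improvement.

The closest result in form is that of Pedramfar et al. (2026). They linearize tilted convex losses by rescaling the gradient, and prove matching online hardness by combining a one-dimensional profile with Label Cover. Their hardness comes from sums leaving the class. Approximate convexity is preserved by sums, so we need a hard objective that itself stays in the class.

**Polynomial Optimization and PCPs:** Convex polynomial programming is tractable (Slot et al., 2025), whereas general quadratic programming is hard to approximate (Bellare and Rogaway, 1995). Rescaling a hard objective to have values in $[1,\alpha]$ makes it $\alpha$-approximately convex, but cannot produce a gap above $\alpha$.

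To go further, we use the smooth strong canonical PCPs of Paradise (2020), which build on Dinur et al. (2019). Friggstad et al. (2019) used such PCPs, as a hypothesis, to prove hardness for stable clustering. We also use the relaxation of Sherali and Adams (1990) and the conditioning argument of Barak et al. (2011) and Raghavendra and Tan (2012).

## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, with diameter at most $D$. For $\alpha\ge1$, write $f\in\mathcal L_\alpha$ if some convex $\gamma:\mathcal X\to\mathbb R_+$ satisfies
$$\gamma\le f\le\alpha\gamma\quad\text{on }\mathcal X. \tag{1}$$
This class is a convex cone. For $f\ge0$, taking $\gamma$ to be the convex hull of $f$ shows that (1) is equivalent to the approximate Jensen inequality
$$f\Big(\sum_i\lambda_ix_i\Big)\le\alpha\sum_i\lambda_if(x_i)\quad\text{for all convex combinations.} \tag{2}$$
A vector $H$ is a *generalized subgradient with factor $\rho$* at $x$ if
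$$f(x)\le\rho f(u)+\langle H,x-u\rangle\quad\text{for all }u\in\mathcal X.$$
Members of $\mathcal L_\alpha$ have generalized subgradients with factor $\alpha$ (Sarkar et al., 2025, Theorem 3).

Fix $k\ge2$. In each of $T$ rounds, the learner plays $x_t\in\mathcal X$ and then sees polynomials $f_t,g_t\in\mathcal L_\alpha$ of degree at most $k$. On $\mathcal X$, their gradients have norm at most $G$, and $f_t\le F$. We assume that $\mathcal X^\star=\{x\in\mathcal X:\sum_tg_t(x)\le B_T\}$ is non-empty. The regret and the cumulative consumption are
$$\mathrm{Regret}_T(\rho)=\sup_{x^\star\in\mathcal X^\star}\sum_{t=1}^T\big(f_t(x_t)-\rho f_t(x^\star)\big),\qquad \mathrm{CC}_T=\sum_{t=1}^Tg_t(x_t).$$

**Remarks:** In the lower bounds, $\mathcal X\subseteq[0,1]^n$ is a polytope given by linear inequalities, and polynomials are given by rational coefficients. The *size* $m$ bounds $n$, the magnitudes of the coefficients, and the bit lengths of $\mathcal X$ and of each single function. Thus $D,G,F\le\mathrm{poly}(m)$.

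A possibly randomized policy is *efficient* if it runs in time $\mathrm{poly}(m,T)$. A quantity is *sublinear* if it is at most $\mathrm{poly}(m)\,T^{1-\zeta}$ for a constant $\zeta>0$.

### 3.1 A Motivating Example: A Hidden Set

Let $\mathcal X=\{x\in[0,1]^n:\sum_ix_i\le r\}$, let $S$ be a set of $r$ coordinates, and put $z(x)=\frac1r\sum_{i\in S}x_i$. The cost $f=1-\frac89z^2$ belongs to $\mathcal L_{3/2}$. Indeed, $\gamma=1-\frac89z$ satisfies
$$f-\gamma=\tfrac89z(1-z)\ge0,\qquad \tfrac32\gamma-f=\tfrac89\big(z-\tfrac34\big)^2\ge0 .$$
The generalized subgradient $\frac32\nabla\gamma$ reveals $S$ at every point. The gradient of $f$, however, vanishes wherever $z=0$, and there the cost is nine times the optimum.

In this example, $S$ can be read off the coefficients of $f$. Our lower bounds show that the same landscape can be written down without knowing where its optimum lies.

## 4 The Class of Approximately Convex Polynomials

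**Definition 1.** Let $\mathcal C_k(\alpha)$ be the cone of univariate polynomials of degree at most $k$ that belong to $\mathcal L_\alpha$ on $[0,1]$. Call $p\in\mathcal C_k(\alpha)$ a *trap* if $p'(1)=0$. With $\inf\emptyset=\infty$, define
$$\rho_k(\alpha)=\inf\{\rho:\ p(1)\le\rho\,p(0)\text{ for every trap }p\},\qquad \alpha_k=\inf\{\alpha:\rho_k(\alpha)=\infty\}.$$

Positive constants are traps, so $\rho_k(\alpha)\ge1$. The factor is non-decreasing in $k$ and $\alpha$. Although it is defined on an interval, it controls the gradient in every dimension.

**Theorem 2.** *For $1\le\rho<\infty$, the following are equivalent.*

1. $\rho\ge\rho_k(\alpha)$.
2. *There is $\eta\in[1,\rho]$ such that, for every $\mathcal X$ and every polynomial $f\in\mathcal L_\alpha$ of degree at most $k$,*
$$f(x)\le\rho f(u)+\eta\,\langle\nabla f(x),x-u\rangle\quad\text{for all }x,u\in\mathcal X. \tag{3}$$
3. *For every such $\mathcal X$ and $f$, every $x\in\mathcal X$ with $\langle\nabla f(x),u-x\rangle\ge0$ for all $u\in\mathcal X$ satisfies $f(x)\le\rho\min_{\mathcal X}f$.*

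Appendix A contains the proof. It matters that one multiplier $\eta$ works for all $f$, $x$ and $u$, since this lets us sum (3) over the rounds.

**Theorem 3.** *The factor and the threshold have the following properties.*

1. *$\alpha_2=2$, and $\rho_2(\alpha)=\big(\frac{\alpha}{2-\alpha}\big)^2$ for $1\le\alpha<2$.*
2. $\alpha_3=32/27$.
3. *For every $k\ge2$, with $\xi=\alpha-1$ and $1/0=\infty$,*
$$\frac1{\alpha\,\big(1-\xi(k-1)^2\big)_+}\ \le\ \rho_k(\alpha)\ \le\ \frac{1+\xi k}{\big(1-\xi k(k-1)\big)_+}.$$
*Hence $1+\frac1{k(k-1)}\le\alpha_k\le1+\frac1{(k-1)^2}$. For $0\le c<1$, also $\rho_k(1+c/k^2)\to\frac1{1-c}$ as $k\to\infty$.*
4. *The cone $\mathcal C_k(\alpha_k)$ contains a trap with algebraic coefficients, $p(0)=0$ and $p(1)=1$. Thus $\rho_k(\alpha)<\infty$ if and only if $\alpha<\alpha_k$.*

Appendix B contains the proof. Its main step adapts the classical Chebyshev-node argument for Markov's derivative inequality to polynomials satisfying (1).

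## 5 Online Learning with Ordinary Gradients

### 5.1 Algorithm Design and Analysis

Let $\alpha<\alpha_k$, and fix any finite $\rho\ge\rho_k(\alpha)$. Algorithm 1 is the policy of Sarkar et al. (2025), with gradients in place of generalized subgradients. It does not need to know $\eta$.

> **Algorithm 1: Gradient policy for approximately convex polynomials**
>
> Set $V=(\rho GD)^{-1}$, $\lambda=\big(2\rho(GD\sqrt{2T}+B_T)\big)^{-1}$, $\Phi(y)=e^{\lambda y}$ and $Q(0)=0$. Choose any $x_1\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Play $x_t$, and set $Q(t)=Q(t-1)+g_t(x_t)$.
> 2. Compute $\nabla_t=V\nabla f_t(x_t)+\Phi'(Q(t))\nabla g_t(x_t)$.
> 3. Set $\theta_t=D\big(2\sum_{\tau\le t}\|\nabla_\tau\|^2\big)^{-1/2}$, or $\theta_t=0$ if the sum is zero.
> 4. Set $x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\theta_t\nabla_t)$.

**Theorem 4.** *Algorithm 1 guarantees*
$$\mathrm{Regret}_T(\rho)\le\rho GD\big(\sqrt{2T}+\tfrac12\big),$$
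$$\mathrm{CC}_T\le2\rho\big(B_T+GD\sqrt{2T}\big)\ln\Big(2+2\sqrt{2T}+\frac{2FT}{GD}\Big).$$

**Remarks:** If some feasible action has zero total cost, the first bound is a bound on ordinary regret. For quadratics, this holds for every $\alpha<2$, in any dimension.

### 5.2 Proof of Theorem 4

Given (3), we follow the Lyapunov argument of Sarkar et al. Fix $x^\star\in\mathcal X^\star$. For any vectors $\nabla_t$, the steps above satisfy (Orabona, 2019, Theorem 4.14)
$$\sum_t\langle\nabla_t,x_t-x^\star\rangle\le D\sqrt{2\textstyle\sum_t\|\nabla_t\|^2}.$$
Since $Q$ is non-decreasing, $\|\nabla_t\|\le G(V+\Phi'(Q(T)))$.

Convexity of $\Phi$ gives $\Phi(Q(t))-\Phi(Q(t-1))\le\Phi'(Q(t))g_t(x_t)$. Applying (3) to $f_t$ and $g_t$, we obtain
$$\Phi(Q(t))-\Phi(Q(t-1))+V\big(f_t(x_t)-\rho f_t(x^\star)\big)\le\eta\langle\nabla_t,x_t-x^\star\rangle+\rho\,\Phi'(Q(T))g_t(x^\star).$$
Sum over $t$, use $\eta\le\rho$ and the feasibility of $x^\star$, and substitute $V$ and $\lambda$. This yields
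$$\tfrac12e^{\lambda Q(T)}+V\,\mathrm{Regret}_T(\rho)\le1+\sqrt{2T}.$$
The regret bound follows from $e^{\lambda Q(T)}\ge1$. The consumption bound follows from $\mathrm{Regret}_T(\rho)\ge-\rho FT$. ∎

## 6 Lower Bounds

A learner that sees all the coefficients could try semidefinite relaxations, non-oblivious potentials or randomization. In the worst case, none of these improves the factor obtained from the gradient.

**Theorem 5 (Optimality of the factor).** *Fix $k\ge2$, $\alpha>1$ and $1\le\rho<\rho_k(\alpha)$. Unless $\mathsf{NP}=\mathsf{RP}$:*

1. *No efficient policy has sublinear $\mathbb E\,\mathrm{Regret}_T(\rho)$, even if $g_t=0$ and all $f_t$ equal one polynomial known in advance.*
2. *No efficient policy has sublinear $\mathbb E\,\mathrm{CC}_T-\rho B_T$, even if $f_t=0$ and all $g_t$ equal one polynomial known in advance.*

Note that $\rho_2(\alpha)>\alpha$ for every $\alpha>1$. So without its oracle, the $\alpha$-regret guarantee is intractable already for quadratics. For degrees $k\ge1+(\alpha-1)^{-1/2}$, every constant factor is intractable.

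**Proof outline:** From a formula with at most one satisfying assignment, we build a polytope of locally consistent distributions over PCP proofs. Let $Z(x)$ be the probability that a local sample from $x$ is close to the unique correct proof. This function is linear, but we cannot compute it.

We can, however, compute the probability that $j\ge2$ independent samples are close to *one another*. This is a polynomial of degree $j$. After averaging over the meaning of "close", it approximates $Z^j$ uniformly on the polytope.

We can therefore simulate any polynomial in $Z$ that has no linear term. The polynomial $p(1-Z)$ has no linear term precisely when $p'(1)=0$. Hence every trap for the gradient becomes a hard instance for all efficient policies. Appendix C gives the details.

At and above the threshold, an average-case assumption gives a stronger conclusion on a simple domain. The *planted clique hypothesis* used here says that no randomized polynomial-time test has constant advantage in distinguishing $G(n,\frac12)$ from the same graph with a random clique of size $\lceil n^{1/3}\rceil$ added.

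**Theorem 6 (No logarithmic overspending from the threshold on).** *Fix $k\ge2$ and $\alpha\ge\alpha_k$, and assume the planted clique hypothesis. For any $\kappa=(mT)^{o(1)}$, no efficient policy has sublinear $\mathbb E\,\mathrm{CC}_T-\kappa B_T$, and none has sublinear $\mathbb E\,\mathrm{Regret}_T(\kappa)$. This holds already on the domains $\{x\in[0,1]^n:\sum_ix_i\le r\}$.*

Appendix D contains the proof. Appendix E treats approximately concave rewards.

## 7 Conclusion

For polynomials, approximate convexity alone gives an efficient learner exactly the factor $\rho_k(\alpha)$, and ordinary gradients attain it. Two questions remain. First, we have a closed form for $\rho_k$ only when $k=2$, and for $\alpha_k$ only when $k\le3$. Second, Theorem 4 overspends by a factor $O(\rho_k(\alpha)\log T)$. The factor $\rho_k(\alpha)$ is necessary by Theorem 5, and a logarithm is necessary by Sarkar et al. (2025), but we have not shown that their product is.

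## Appendix A: Proof of Theorem 2

**(1) ⟹ (2):** On $\mathcal C_k(\alpha)$, consider the linear functional $e(p)=p(1)-\rho p(0)$. By assumption, $e\le0$ on traps. Define
$$\eta=\sup\{e(p):p\in\mathcal C_k(\alpha),\ p'(1)=1\}.$$
The polynomial $p(s)=s$ shows that $\eta\ge1$.

If $p,\tilde p\in\mathcal C_k(\alpha)$ have $p'(1)=1$ and $\tilde p'(1)=-1$, then $p+\tilde p$ is a trap, so $e(p)+e(\tilde p)\le0$. Taking the supremum over $p$ gives $e(\tilde p)\le-\eta$. The choice $\tilde p(s)=1-s$ gives $\eta\le\rho$.

By positive homogeneity, $e(p)\le\eta\,p'(1)$ on the whole cone, whatever the sign of $p'(1)$. Apply this to $p(s)=f(u+s(x-u))$, which lies in $\mathcal C_k(\alpha)$ by (1). The result is (3).

**(2) ⟹ (3):** Take $u$ to be a minimizer in inequality (3).

**(3) ⟹ (1):** Take $\mathcal X=[0,1]$, let $f$ be a trap, and take $x=1$. ∎

## Appendix B: Proof of Theorem 3

Write $a=p(0)$, $b=p(1)$ and $\ell(s)=(1-s)a+sb$. Let $T_k$ be the Chebyshev polynomial of degree $k$, so that $T_k'(1)=k^2$.

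**Part 1.** A quadratic with $p'(1)=0$ has the form $p(s)=\ell(s)+(b-a)s(1-s)$. Only the case $b>a\ge0$ matters. Then $p$ is concave, and its largest convex minorant is $\ell$. Hence $p\in\mathcal L_\alpha$ if and only if
$$b-a\le(\alpha-1)\inf_{0<s<1}\Big(\frac as+\frac b{1-s}\Big)=(\alpha-1)(\sqrt a+\sqrt b)^2 .$$
Dividing by $\sqrt a+\sqrt b$ turns this into $(2-\alpha)\sqrt b\le\alpha\sqrt a$. Both claims follow.

**Part 2.** For a cubic $p$, put $M=\frac49p(\frac14)+\frac59p(1)$. Checking the monomials $1,s,s^2,s^3$ verifies the identity
$$\tfrac{32}{27}M-p(\tfrac23)=\tfrac5{27}p(0)+\tfrac{10}{81}p'(1).$$
If $p$ is a trap, then $p(\frac23)\le\alpha M$ by (2), and $M\ge\frac59b$. For $\alpha<32/27$, this gives $b\le9a/(32-27\alpha)$, so $\rho_3(\alpha)<\infty$.

Conversely, take $p(s)=s^2(3-2s)$, which has $p(0)=p'(1)=0$ and $p(1)=1$. Let $\gamma=p$ on $[0,\frac14]$, and continue $\gamma$ along the tangent line $(9s-1)/8$. Then $\gamma$ is convex and non-negative. On $[\frac14,1]$,
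$$p-\gamma=2(1-s)\big(s-\tfrac14\big)^2\ge0,\qquad \tfrac{32}{27}\gamma-p=2\big(s-\tfrac23\big)^2\big(s-\tfrac16\big)\ge0 .$$
Thus $\rho_3(32/27)=\infty$.

**Part 3, upper bound.** We show that every $p\in\mathcal C_k(\alpha)$ satisfies
$$p'(1)\ge b-a-\xi k\big(a+(k-1)b\big). \tag{4}$$
Setting $p'(1)=0$ then gives the claim.

Let $s_j=\cos^2\frac{j\pi}{2k}$. Put $\omega_j=2(-1)^{j-1}$ for $1\le j<k$, and $\omega_k=(-1)^{k-1}$. If $r$ is a polynomial of degree less than $k$, then $r(\cos^2\frac\theta2)$ is a cosine polynomial of degree less than $k$. Therefore $\sum_{j=0}^{2k-1}(-1)^jr(s_j)=0$. Since $s_{2k-j}=s_j$, this reads $r(1)=\sum_{j=1}^k\omega_jr(s_j)$.

Taking $r(s)=(p(1)-p(s))/(1-s)$, we get, for every $p$ of degree at most $k$,
$$p'(1)=\sum_{j=1}^k\omega_j\,\frac{p(1)-p(s_j)}{1-s_j}. \tag{5}$$
Directly, $\sum_{j\text{ odd}}\omega_j=k$. The polynomial $\frac12(1+T_k(2s-1))$ equals $0$ at the odd nodes and $1$ at the even nodes. Applying (5) to it gives $\sum_{j\text{ odd}}\omega_j/(1-s_j)=k^2$. Consequently,
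$$\sum_{j\text{ odd}}\omega_j\frac{\ell(s_j)}{1-s_j}=ka+(k^2-k)b. \tag{6}$$

Now let $\gamma\le p\le\alpha\gamma$ with $\gamma$ convex. Raising the endpoint values of $\gamma$ preserves convexity, so we may assume $\gamma(0)=a$ and $\gamma(1)=b$. Then $\gamma\le\ell$, and hence $\gamma\le p\le\gamma+\xi\ell$.

The chord slopes $\sigma_j=(b-\gamma(s_j))/(1-s_j)$ satisfy $\sigma_1\ge\dots\ge\sigma_k=b-a$. In (5), use $p\ge\gamma$ at the even nodes and $p\le\gamma+\xi\ell$ at the odd nodes. With (6), this gives
$$p'(1)\ge\sum_{j=1}^k\omega_j\sigma_j-\xi\big(ka+(k^2-k)b\big).$$
The partial sums of the $\omega_j$ are non-negative, and their total is $1$. Summation by parts gives $\sum_j\omega_j\sigma_j\ge\sigma_k$, which proves (4).

**Part 3, lower bound.** By monotonicity in $\alpha$, we may assume $a_0:=1-\xi(k-1)^2\ge0$. Let
$$p(s)=\big(a_0+(1-a_0)s\big)\Big(1+\xi\,\frac{1-T_{k-1}(2s-1)}2\Big).$$
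The first factor is affine and non-negative, and the second lies in $[1,\alpha]$. Moreover, $p'(1)=1-a_0-\xi(k-1)^2=0$. So $p$ is a trap with $p(1)=1$ and $p(0)\le\alpha a_0$.

**Part 4.** For each $i\ge1$, choose a trap $p_i\in\mathcal C_k(\alpha_k+1/i)$ with $p_i(1)=1$ and $p_i(0)\le1/i$. By (2), these polynomials are uniformly bounded on $[0,1]$. A subsequence therefore converges coefficientwise. Since (2) passes to limits, the limit is a trap in $\mathcal C_k(\alpha_k)$ with $p(0)=0$ and $p(1)=1$.

On an interval, it suffices to impose (2) for pairs of points. Hence $\alpha_k$, and the set of such traps, are first-order definable over the reals with rational constants. A non-empty set of this kind contains an algebraic point. ∎

## Appendix C: Proof of Theorem 5

### C.1 From Powers to Traps

The first lemma shows that approximations to the powers $Z^2,\dots,Z^k$ suffice to reproduce a trap, with no loss in $\alpha$.

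**Lemma 7.** *Let $\alpha>1$, let $p\in\mathcal C_k(\alpha)$ be a trap, and write $p(1-z)=p(1)+\sum_{j=2}^kc_jz^j$. There is a constant $C=C(p,\alpha,k)$ with the following property.*

*Let $0<\varepsilon\le1$, and let $Z$ be drawn at random from a finite set of affine maps $\mathcal X\to[0,1]$. Suppose that*
$$\big|P_j(x)-\mathbb E\,Z(x)^j\big|\le\varepsilon\qquad(x\in\mathcal X,\ 2\le j\le k). \tag{7}$$
*Then $f=(p(1)+C\varepsilon)+\sum_{j=2}^kc_jP_j$ belongs to $\mathcal L_\alpha$, and*
$$0\le f(x)-\mathbb E\,p(1-Z(x))\le2C\varepsilon .$$
*This remains true if each of the $k$ coefficients defining $f$ is changed by at most $\varepsilon$, so they may be taken rational.*

*Proof.* Put $C_0=2k+\sum_j|c_j|$ and $C=C_0\frac{\alpha+1}{\alpha-1}$. Then $C+C_0=\alpha(C-C_0)$. Since $|P_j|\le2$, even after changing the coefficients we have
$$\big|f-C\varepsilon-\mathbb E\,p(1-Z)\big|\le C_0\varepsilon.$$
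This gives the two-sided estimate.

Let $\gamma\le p\le\alpha\gamma$ with $\gamma$ convex and non-negative. The function $\Gamma=\mathbb E\,\gamma(1-Z)+(C-C_0)\varepsilon$ is convex and non-negative, and $\Gamma\le f\le\alpha\Gamma$. ∎

### C.2 Computing the Powers of an Unknown Linear Function

We use the following form of the existence of smooth strong canonical PCPs.

**Theorem 8 (Paradise, 2020).** *There are constants $q\in\mathbb N$ and $\nu>0$, and a polynomial-time map from CNF formulas $\varphi$ to lists of constraints on $N$ Boolean variables, with the following properties.*

1. *Each constraint reads at most $q$ variables, and all variables are read by the same fraction of the constraints.*
2. *The set $\Pi\subseteq\{0,1\}^N$ of assignments satisfying all constraints is in bijection with the satisfying assignments of $\varphi$.*
3. *Every $\sigma\in\{0,1\}^N$ violates at least a $\nu\cdot\mathrm{dist}(\sigma,\Pi)$ fraction of the constraints. Here $\mathrm{dist}$ is relative Hamming distance, and $\mathrm{dist}(\sigma,\emptyset)=1$.*

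**Proposition 9.** *Fix $k\ge2$ and $\varepsilon>0$. From a CNF formula $\varphi$, one can construct in polynomial time a polytope $\mathcal X\subseteq[0,1]^n$, possibly empty, and polynomials $P_2,\dots,P_k$ with $\deg P_j\le j$ and bounded rational coefficients, such that:*

- *If $\varphi$ is unsatisfiable, then (7) holds with $Z\equiv0$.*
- *If $\varphi$ has exactly one satisfying assignment, then (7) holds for some $Z$ as in Lemma 7, and some fixed $x^\circ\in\mathcal X$ has $Z(x^\circ)=1$ almost surely.*

*Proof.* Apply Theorem 8. In the satisfiable case, let $\Pi=\{\pi\}$, and put $\delta(\mu)=\frac1N\sum_i|\mu_i-\pi_i|$ for $\mu\in[0,1]^N$. In the unsatisfiable case, put $\delta\equiv1$.

**Step 1: The construction.** Choose integer constants, in this order, with
$$A\ge\max\{k,\,1+q/\nu\},\qquad J\ge2/\varepsilon,\qquad (k+1)A^J\sqrt{k/K}\le\varepsilon/2 .$$
Define $h:[0,1]\to[0,1]$ by $h(A^{-i})=i/J$ for $0\le i\le J$, by linear interpolation between these points, and by $h=1$ on $[0,A^{-J}]$. This function is non-increasing and $A^J$-Lipschitz, and $h(v/A)\le h(v)+1/J$. Therefore
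$$|h(v)-h(v')|\le1/J\quad\text{whenever }v/A\le v'\le Av. \tag{8}$$

Let $\mathcal X$ be the Sherali–Adams polytope of level $L=K^2+K+q$. A point $x\in\mathcal X$ assigns a probability distribution $x_S$ on $\{0,1\}^S$ to every $S\subseteq[N]$ with $|S|\le L$. These distributions must be consistent under taking marginals. Each $x_S$ must be supported on assignments satisfying all constraints whose variables lie in $S$.

Draw $I=(i_1,\dots,i_K)$ uniformly from $[N]^K$, and write $x_I$ for the distribution on its set of entries. Given $I$, draw $Y^1,\dots,Y^j$ independently from $x_I$. Let $R$ be the fraction of positions $r\in[K]$ at which $Y^1_{i_r},\dots,Y^j_{i_r}$ are not all equal. Define
$$P_j(x)=\mathbb E\,h(R).$$
This is a polynomial of degree at most $j$ in $x$, with rational coefficients in $[0,j!]$. As $K$ is constant, $\mathcal X$ and the $P_j$ can be written down in polynomial time.

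The map $Z$ is used only in the analysis. Draw $I$ and one sample $Y\sim x_I$. Let $\Delta$ be the fraction of positions with $Y_{i_r}\ne\pi_{i_r}$; in the unsatisfiable case, set $\Delta=1$. For $\tau$ uniform on $[0,1)$, put
$$Z(x)=Z_\tau(x)=\mathbb P_{I,Y}\big(h(\Delta)>\tau\big).$$
Each $Z_\tau$ is linear in $x$, and only finitely many different maps occur. In the unsatisfiable case, $Z\equiv0$. In the satisfiable case, $Z(x^\circ)=1$ at the point $x^\circ$ whose distributions are concentrated on $\pi$.

For independent copies $\Delta^1,\dots,\Delta^j$ of $\Delta$,
$$\mathbb E\,Z(x)^j=\int_0^1\mathbb P\Big(\min_lh(\Delta^l)>\tau\Big)\,d\tau=\mathbb E\,h\Big(\max_l\Delta^l\Big). \tag{9}$$
We now fix $x\in\mathcal X$ and compare (9) with $P_j(x)$.

**Step 2: Conditioning removes correlations.** We claim that some $U\subseteq[N]$ with $|U|<K^2$ satisfies
$$\mathbb E_{w\sim x_U}\ \mathbb E_{i,i'}\,\big|\mathrm{Cov}(Y_i,Y_{i'}\mid Y_U=w)\big|\le\frac1{4K}. \tag{10}$$
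Here $i,i'$ are independent and uniform in $[N]$, and the covariance is computed in $x_{U\cup\{i,i'\}}$.

This is the standard conditioning argument. For independent uniform indices $u_1,u_2,\dots$, let $v_r=\mathbb E\,\mathrm{Var}(Y_i\mid Y_{u_1},\dots,Y_{u_r})$. For any two random bits, Cauchy–Schwarz gives $\mathrm{Var}(\mathbb E[Y_i\mid Y_{i'}])\ge4\,\mathrm{Cov}(Y_i,Y_{i'})^2$. The law of total variance then yields
$$v_r-v_{r+1}\ge4\,\mathbb E\,\mathrm{Cov}(Y_i,Y_{i'}\mid Y_{u_1},\dots,Y_{u_r})^2 .$$
Since $0\le v_r\le\frac14$, the last expectation is at most $1/(16K^2)$ for some $r<K^2$. Fix $u_1,\dots,u_r$ attaining at most this value. Cauchy–Schwarz now gives (10).

For $w$ in the support of $x_U$, write $\mu^w_i=\mathbb P(Y_i=1\mid Y_U=w)$.

**Step 3: Concentration.** Let $1\le j\le k$. By consistency, we can generate $Y^1,\dots,Y^j$ in two stages. First draw $w^1,\dots,w^j$ independently from $x_U$, and independently of $I$. Then draw each $Y^l$ from $x_{U\cup I}$ conditioned on $w^l$.

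For any functions $e_i:\{0,1\}^j\to\{0,1\}$, consider
$$\hat e=\frac1K\sum_{r=1}^Ke_{i_r}\big(Y^1_{i_r},\dots,Y^j_{i_r}\big).$$
The joint law of two bits has total variation distance $2|\mathrm{Cov}|$ from the product of its marginals. Total variation is subadditive over independent copies. Also, given $w^l$, the law of $(Y^l_i,Y^l_{i'})$ does not depend on the other entries of $I$. Hence, given $w^1,\dots,w^j$, two distinct summands of $\hat e$ have covariance at most
$$2\sum_{l=1}^j\mathbb E_{i,i'}\big|\mathrm{Cov}(Y_i,Y_{i'}\mid Y_U=w^l)\big|.$$
By (10), $\mathbb E\,\mathrm{Var}(\hat e\mid w^1,\dots,w^j)\le\frac1{4K}+\frac{2j}{4K}\le\frac kK$.

We apply this twice. First, let $d=\mathbb E[R\mid w^1,\dots,w^j]$. This is the average over $i$ of the probability that independent bits with means $\mu_i^{w^1},\dots,\mu_i^{w^j}$ are not all equal. Since $h$ is $A^J$-Lipschitz,
$$\big|P_j(x)-\mathbb E\,h(d)\big|\le A^J\sqrt{k/K}. \tag{11}$$

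Second, with one sample we get $\mathbb E|\Delta-\delta(\mu^w)|\le\sqrt{k/K}$, which is trivial in the unsatisfiable case. Put $\delta^\ast=\max_l\delta(\mu^{w^l})$. Taking $j$ independent copies in (9) gives
$$\big|\mathbb E\,Z(x)^j-\mathbb E\,h(\delta^\ast)\big|\le kA^J\sqrt{k/K}. \tag{12}$$

**Step 4: Disagreement measures the distance to the proof.** For $2\le j\le k$, we show that
$$\delta^\ast/A\le d\le A\,\delta^\ast. \tag{13}$$
If $j$ bits are not all equal, one of them differs from $\pi_i$. So $d\le\sum_l\delta(\mu^{w^l})\le A\delta^\ast$. In the unsatisfiable case, the same bound holds because $\delta^\ast=1$.

For the other inequality, fix $l$ and let $\mu=\mu^{w^l}$. Round $\mu$ to a nearest $\sigma\in\{0,1\}^N$, and put
$$\beta=\frac1N\sum_i|\mu_i-\sigma_i|=\frac1N\sum_i\min\{\mu_i,1-\mu_i\}.$$
A bit of mean $\mu_i$ differs from any independent bit with probability at least $\min\{\mu_i,1-\mu_i\}$. Since $j\ge2$, this gives $\beta\le d$.

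Suppose $\sigma$ violates a constraint on a set $S$ of variables. A sample from $x_{U\cup S}$ conditioned on $w^l$ satisfies that constraint, so it always differs from $\sigma$ somewhere in $S$. By the union bound, $\sum_{i\in S}|\mu_i-\sigma_i|\ge1$.

Each variable is read by at most a $q/N$ fraction of the constraints. Averaging over the constraints shows that $\sigma$ violates at most a $q\beta$ fraction of them. Theorem 8 gives $\delta(\sigma)\le q\beta/\nu$. Thus
$$\delta(\mu)\le\delta(\sigma)+\beta\le A\beta\le Ad,$$
which proves (13).

By (8) and (13), $|h(d)-h(\delta^\ast)|\le1/J$. Adding (11) and (12) proves (7). ∎

### C.3 The Reduction

Since $\rho<\rho_k(\alpha)$, there is a trap with $p(1)>\rho\,p(0)$. Let $C$ be as in Lemma 7. Choose rational constants $\varepsilon\in(0,1]$, $a$ and $b$ with
$$p(0)+2C\varepsilon\le a,\qquad \rho a<b\le p(1).$$
Given a formula $\varphi$ with at most one satisfying assignment, apply Proposition 9. If $\mathcal X$ is empty, which linear programming detects, reject. Otherwise, Lemma 7 gives a polynomial $f\in\mathcal L_\alpha$ of degree at most $k$ such that:

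- if $\varphi$ is unsatisfiable, then $f\ge b$ on $\mathcal X$;
- if $\varphi$ is satisfiable, then $f(x^\circ)\le a$.

For part 1, run the policy with $f_t=f$ and $g_t=0$. For part 2, run it with $f_t=0$, $g_t=f$ and $B_T=aT$. In both cases, stop it at its polynomial time bound. Accept if it plays some $x_t\in\mathcal X$ with $f(x_t)<b$.

An unsatisfiable formula is never accepted. For a satisfiable formula, the assumed guarantee and a polynomially large $T$ give
$$\mathbb E\Big[\frac1T\sum_tf(x_t)\Big]\le\frac{\rho a+b}2.$$
Since $f\ge0$, Markov's inequality gives acceptance with probability at least $(b-\rho a)/(2b)$, a positive constant.

We have obtained a randomized polynomial-time test, with one-sided error, that separates uniquely satisfiable formulas from unsatisfiable ones. By Valiant and Vazirani (1986), such a test implies $\mathsf{NP}=\mathsf{RP}$. ∎

## Appendix D: Proof of Theorem 6

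Let $r=\lceil n^{1/3}\rceil$ and $\mathcal X=\{x\in[0,1]^n:\sum_ix_i\le r\}$. Let $M$ be the $\pm1$ adjacency matrix of the input graph, with zero diagonal. Let $S$ be the planted clique, or $\emptyset$ if there is none. Define
$$P_j(x)=r^{-j}\sum_ix_i\,(Mx)_i^{\,j-1},\qquad Z(x)=\frac1r\sum_{i\in S}x_i,\qquad W=M-\mathbf 1_S\mathbf 1_S^\top .$$

The vertices of $\mathcal X$ are indicators of sets of size at most $r$, so there are at most $(n+1)^{2r}$ pairs of them. For such a pair $x,y$, the diagonal contributes at most $r$ to $|y^\top Wx|$. The rest is a sum of at most $r^2$ independent signs, with coefficients at most $2$.

Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$|y^\top Wx|\le\beta r^2\quad\text{for all pairs of vertices},\qquad\text{where }\beta=6\sqrt{\ln(n+1)/r}.$$
By bilinearity, the bound holds for all $x,y\in\mathcal X$. Splitting $x$ according to the sign of $(Wx)_i$ gives $\sum_ix_i|(Wx)_i|\le2\beta r^2$.

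The numbers $(Mx)_i/r$ and $\mathbf 1_S(i)Z(x)$ lie in $[-1,1]$ and differ by $(Wx)_i/r$. Hence, for $2\le j\le k$,
$$|P_j(x)-Z(x)^j|\le\frac{j-1}{r^2}\sum_ix_i|(Wx)_i|\le2k\beta .$$
For large $n$, this is (7) with $\varepsilon=n^{-1/7}$.

Apply Lemma 7 to the trap from Theorem 3(4). Its coefficients are algebraic, so they can be approximated to within $\varepsilon$ efficiently. With probability $1-o(1)$, we obtain $f\in\mathcal L_\alpha$ with $f\ge1$ on $\mathcal X$ if no clique was planted, and $f(\mathbf 1_S)\le2Cn^{-1/7}$ otherwise.

Run the policy as in Appendix C.3, with $b=1$ and a rational $a\in[2Cn^{-1/7},3Cn^{-1/7}]$. Take $T=\mathrm{poly}(n)$ large enough that the sublinear term is $o(T)$. Then $\kappa=n^{o(1)}$, so in the planted case the expected average of $f(x_t)$ is at most $\kappa a+o(1)=o(1)$. The test therefore has advantage $1-o(1)$, contradicting the hypothesis. ∎

## Appendix E: Extension to Approximately Concave Rewards

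For $0<\alpha<1$, a reward $f$ is $\alpha$-approximately concave if $\alpha\gamma\le f\le\gamma$ for some concave $\gamma\ge0$. Define traps in this class by $p'(1)=0$. Let $\rho=\rho_k(\alpha)\in[0,1]$ be the largest number such that $p(1)\ge\rho\,p(0)$ for all traps.

**Linearization.** Repeat Appendix A with $\eta=\inf\{e(p):p'(1)=1\}$. This gives $\eta\in[\rho,1]$ and inequality (3) in the reverse direction. Online gradient ascent therefore has $O(GD\sqrt T)$ $\rho$-regret.

**Hardness.** Lemma 7 holds with $C=C_0\frac{1+\alpha}{1-\alpha}$ and the concave majorant $\mathbb E\,\gamma(1-Z)+(C+C_0)\varepsilon$. Proposition 9 then gives a reward with maximum at least $p(0)$ in the satisfiable case, and at most $p(1)+2C\varepsilon$ otherwise. The reward is bounded by a constant $F$, so the argument of Appendix C.3 applies with Markov's inequality used on $F-f$. Thus no larger factor is efficiently attainable unless $\mathsf{NP}=\mathsf{RP}$.

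**Quadratics.** A quadratic with $p'(1)=0$ and $a=p(0)>b=p(1)\ge0$ is convex, so its smallest concave majorant is its chord. It is a trap exactly when $a-b\le(1-\alpha)(\sqrt a+\sqrt b)^2$, that is, when $\alpha\sqrt a\le(2-\alpha)\sqrt b$. The optimal factor for quadratic rewards is therefore given by the same formula as for costs:
$$\rho_2(\alpha)=\Big(\frac{\alpha}{2-\alpha}\Big)^2 .$$
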